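# Exact Randomized Confidence Intervals from Turing's Formula under Poisson Sampling, and Nearly Exact Ones for a Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The available confidence intervals based on Turing's formula are approximate or conservative. We show that, when the sample size is Poisson with mean $n$, the endpoints of the usual normal interval can be perturbed at random so that the coverage probability equals its nominal value for every distribution and every $n$. This holds for Turing's formula of any order. The perturbation is $O_p(n^{-1}\log n)$ uniformly over all distributions, which is the best possible order for the missing mass. It is $O_p(n^{-1})$ under regular variation with index $\alpha\in(0,1]$. For the missing mass of a large sample of fixed size $n$, a perturbation of order $n^{-1}\log^4 n$ brings the coverage error below $n^{-\log n}$, uniformly over distributions with $\sum_k p_ke^{-np_k}\le 1/2$.

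AMS subject classifications: 62G15; 62G20; 62G32

Keywords: exact confidence intervals; missing mass; regular variation; similar tests; Stein's method; Turing's formula

## 1 Introduction

A sample of categorical data rarely contains every category in the population. The total probability of the absent categories is the missing mass, and its standard estimator is Turing's formula [10]. To use this estimate in a test, or to decide whether sampling can stop, one needs a confidence interval. This is an unusual problem: the target is random, and the law of the error depends on infinitely many unknown probabilities.

Let $\mathcal P=(p_1,p_2,\dots)$ be a distribution on a countably infinite alphabet, with zero probabilities allowed. In the *fixed scheme* we take $n$ independent observations from $\mathcal P$. In the *Poisson scheme* the number of observations is Poisson with mean $n>0$, as when data are collected for a fixed time. Let $y_k$ be the number of times that letter $k$ appears, and set
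$$N_j=\sum_k1_{[y_k=j]},\qquad \pi_r=\sum_kp_k1_{[y_k=r]},\qquad T_r=\frac{(r+1)N_{r+1}}{n}.$$
Thus $\pi_0$ is the missing mass, and $T_r$ is Turing's formula of order $r$, which estimates $\pi_r$. Define
$$v_r=(r+1)^2N_{r+1}+(r+1)(r+2)N_{r+2}.$$

One route to a confidence interval is the limit theorem
$$n(T_r-\pi_r)/\sqrt{v_r}\xrightarrow{d}N(0,1). \tag{1}$$
Conditions for results of this type are given in [6, 19, 3]. Grabchak and Zhang [12] proved the version for relative error,
$$\frac{nT_r}{\sqrt{v_r}}\cdot\frac{T_r-\pi_r}{\pi_r}\xrightarrow{d}N(0,1), \tag{2}$$
and showed that it holds for all regularly varying distributions with index in $(0,1]$. The resulting intervals are approximate. They rely on assumptions about the tail of $\mathcal P$, which is the part that the sample says least about.

A second route uses concentration inequalities [14, 2, 7]. The resulting intervals are valid in finite samples, but they are conservative. Chang, Grabchak, and Zhang [4] compare the two routes and point out that no exact interval for $\pi_r$ is known. The exact intervals of [13] address a different design, in which sampling continues until a prescribed number of further observations fall among the unseen letters.

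In this paper we construct exact intervals in the Poisson scheme. For every $r$ and all $0<\gamma_1<\gamma_2<1$, we give a randomized interval $[L_1,L_2]$ such that
$$P(L_1\le \pi_r\le L_2)=\gamma_2-\gamma_1\quad\text{for every }\mathcal P\text{ and every }n.$$
Its endpoints are always within $O_p(n^{-1}\log n)$ of those given by (1). Under the regular variation assumed in [12], they are within $O_p(n^{-1})$ of those given by either (1) or (2). This is the order by which a single observation changes Turing's formula. In the fixed scheme, for $r=0$ and under a mild restriction on $\mathcal P$, we obtain a coverage error smaller than every power of $n$.

The main tool is an identity that combines Turing's formulae of all orders into a Stein equation containing no unknown parameter. Several earlier ideas enter. Building a similar test by adding an unbiased estimator of zero to a constant is Wijsman's method [18]. Randomized exact intervals go back to Stevens [17]; see also [8]. Trading powers of $p_k$ for higher counts is the device of Good and Toulmin [11], and it is closely related to Chen's identity for the Poisson law [5]. We also use the semigroup solution [1] of Stein's equation [16].

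Section 2 states the main results. Section 3 describes the intervals and their limitations, and Section 4 treats regular variation. The longer proofs are in Section 5.

We use the following notation. Let $\lambda_k=np_k$ and $\Phi_j(n)=\sum_ke^{-\lambda_k}\lambda_k^j/j!$. In the Poisson scheme the $y_k$ are independent Poisson variables with means $\lambda_k$, so $\Phi_j(n)=\mathrm E[N_j]$. The levels $0<\gamma_1<\gamma_2<1$ are fixed throughout, and $z_i$ is the $\gamma_i$ quantile of $N(0,1)$. The variable $U$ is uniform on $(0,1)$ and independent of the sample. The letter $C$ denotes constants that depend only on $r,\gamma_1,\gamma_2$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Finally, $(n)_j=n(n-1)\cdots(n-j+1)$.

## 2 Main Results

Fix an integer $r\ge0$ and let $N=(N_{r+1},N_{r+2},\dots)$. Write $N-\delta_j$ for this sequence with $N_j$ reduced by one. A term that contains $N-\delta_j$ and is multiplied by $N_j=0$ is taken to be zero. Set
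$$c_j=\frac{(r+1+j)!}{r!\,j!},\qquad j\ge0.$$

**Lemma 1.** *Let $F(t,N)$ be infinitely differentiable in $t\in\mathbb R$, with $\sup_{j\ge0}\sup_{t,N}|F^{(j)}(t,N)|<\infty$, and define*
$$\mathcal SF(t,N)=\sum_{j\ge0}c_jN_{r+1+j}F^{(j)}(t,N-\delta_{r+1+j})-tF(t,N).$$
*In the Poisson scheme, $\mathrm E[\mathcal SF(n\pi_r,N)]=0$ for every $\mathcal P$ and every $n$.*

*Proof.* Let $Y=n\pi_r$. Let $Y^k$ and $N^k$ be $Y$ and $N$ computed without letter $k$; they are independent of $y_k$. By Taylor's theorem,
$$\mathrm E[YF(Y,N)]=\sum_k\frac{e^{-\lambda_k}\lambda_k^{r+1}}{r!}\mathrm E[F(Y^k+\lambda_k,N^k)]=\sum_k\sum_{j\ge0}\frac{e^{-\lambda_k}\lambda_k^{r+1+j}}{r!\,j!}\mathrm E[F^{(j)}(Y^k,N^k)].$$
The series converge absolutely because $\sum_k\lambda_k^{r+1}<\infty$. The last coefficient equals $c_jP(y_k=r+1+j)$. On the event $[y_k=r+1+j]$ we have $Y^k=Y$ and $N^k=N-\delta_{r+1+j}$. Summing over $k$ gives the result. □

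For $F=1$ the lemma says that Turing's formula is unbiased. We will choose $F$ so that $\gamma_i+\mathcal SF(\cdot,N)$ is a survival function for every $N$, and then draw the endpoint from it.

The normal interval has endpoints $\hat L_i=T_r+z_i\sqrt{v_r}/n$. The size of our perturbation is governed by the statistic
$$\omega=\max\Big\{1,\ \max_{j\ge1}\Big(\frac{N_{r+2+j}}{1+v_r}\Big)^{1/j}\Big\}.$$

**Theorem 1.** *Consider the Poisson scheme and fix any integer $r\ge0$. There are functions $L_1\le L_2$ of $(n,N,U)$ such that, for every $\mathcal P$ and every $n>0$,*
$$P(\pi_r\le L_i)=\gamma_i\quad(i=1,2),\qquad P(L_1\le\pi_r\le L_2)=\gamma_2-\gamma_1.$$
*Moreover, for every value of $N$ and every $a>0$,*
$$P\big(n|L_i-\hat L_i|>a\omega\mid N\big)\le C/a. \tag{3}$$

*Proof.* See Section 5. □

The next result shows that the perturbation is small whatever the distribution.

**Corollary 1.** *In the setting of Theorem 1, for every $\mathcal P$, $n\ge8$, and $a\ge1$,*
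$$P\Big(|L_i-\hat L_i|>a\,\frac{\log n}{n}\Big)\le\frac{C}{\sqrt a}.$$

*Proof.* See Section 5. □

We now turn to the fixed scheme. Here the natural reference is Esty's interval [6], whose endpoints are
$$\tilde L_i=T_0+\frac{z_i}{n}\sqrt{N_1(1-N_1/n)+2N_2}.$$

**Theorem 2.** *Consider the fixed scheme with $r=0$. There is an $n_0$, depending only on $\gamma_1$ and $\gamma_2$, such that the following holds. For $n\ge n_0$ and any integer $J$ with $\log n\le J\le n^{1/4}$, there are functions $L_1\le L_2$ of $(N,U)$ such that, for every $\mathcal P$ with $\Phi_1(n)\le n/2$,*
$$|P(\pi_0\le L_i)-\gamma_i|\le e^{-J},\qquad |P(L_1\le\pi_0\le L_2)-(\gamma_2-\gamma_1)|\le e^{-J}.$$
*Moreover, for every value of $N$ and every $a>0$,*
$$P\big(n|L_i-\tilde L_i|>aJ^2\mid N\big)\le C/a. \tag{4}$$

*Proof.* See Section 5. □

**Remark 1.** The condition $\Phi_1(n)\le n/2$ says that the expected missing mass of a Poisson sample is at most $1/2$. Every fixed $\mathcal P$ satisfies it for large $n$. The choice $J=\lceil\log^2n\rceil$ gives the statement in the abstract.

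## 3 Discussion

We begin by describing the interval of Theorem 1. Let $\xi$ have characteristic function $(1-|\theta|)_+^3$ and distribution function $K$. Its density is
$$\kappa(x)=\frac3\pi\cdot\frac{x^2-2+2\cos x}{x^4}\asymp\frac1{(1+|x|)^2}.$$
Let $Z\sim N(0,1)$ be independent of $\xi$, and let $\psi_{v,\tau}$ be the density of $\sqrt vZ+\tau\xi$. For $\gamma\in\{\gamma_1,\gamma_2\}$, let $q=q(v,\tau)$ be the $\gamma$ quantile of this density, and set
$$H(x;v,\tau)=K\Big(\frac{q-x}{\tau}\Big),\qquad f(x;v,\tau)=\int_0^1\psi_{(1-\rho^2)v,\tau}(q-\rho x)\,\mathrm d\rho. \tag{5}$$
A subscript $i$ indicates that $\gamma=\gamma_i$. For a sufficiently large constant $A=A(r,\gamma_1,\gamma_2)$, define
$$F_i(t,N)=f_i\big(t-(r+1)N_{r+1};\,v_r,\,A\omega\big),\qquad G_i=\gamma_i+\mathcal SF_i. \tag{6}$$
The sum defining $\mathcal SF_i$ has finitely many terms for each sample. We will show that $G_i(\cdot,N)$ decreases strictly from 1 to 0. The endpoint $L_i$ is then the solution of
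$$G_i(nL_i,N)=U. \tag{7}$$

For one-sided bounds on the missing mass, neither the randomization nor the logarithm in Corollary 1 can be avoided.

**Proposition 1.** *Let $r=0$.*

*1. In either scheme, let $L$ be a nonrandomized function of the sample. If $P(\pi_0\le L)$ does not depend on $\mathcal P$, then $L\notin(0,1)$ for every nonempty sample.*

*2. In the Poisson scheme, let $L$ be any randomized bound with $P(\pi_0\le L)=\gamma_i$ for all $\mathcal P$ and $n$. Then there are distributions $\mathcal P_m$ and means $n_m\to\infty$ along which $n(L-\hat L_i)/\log n$ does not tend to zero in probability.*

*Proof.* For the first part, suppose that $L=a\in(0,1)$ at some nonempty sample. Let $\mathcal P_\epsilon$ give mass $a+\epsilon$ to one letter outside this sample, and divide the rest equally among the letters in it. The coverage probability is a sum over samples, which converges uniformly in $\epsilon$. Each term is upper semicontinuous in $\epsilon$. The term for our sample is positive at $\epsilon=0$ and zero for $\epsilon>0$. Hence the sum is not constant.

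For the second part, fix $c>0$. Let $\mathcal P_m$ be uniform on $m$ letters, $\lambda=\log(m/c)$, and $n_m=m\lambda$, so that $\lambda/\log n_m\to1$. The variable $n\pi_0/\lambda$ counts the unseen letters and converges in law to a Poisson variable $X$ with mean $c$. Chebyshev's inequality gives $N_1/\lambda\xrightarrow{p}c$ and $v_0/\lambda^2\xrightarrow{p}c$, so $n\hat L_i/\lambda\xrightarrow{p}c+z_i\sqrt c$. For small $c$ this limit is not an integer. If the claim failed, we would have $P(X\le c+z_i\sqrt c)=\gamma_i$ for all small $c$. However, for small $c$ this probability is $e^{-c}$ if $z_i\ge0$ and zero if $z_i<0$. □

**Remark 2.** No estimator of $\pi_0$ is consistent in relative error for all distributions [15]. This does not conflict with Theorem 1. For light tails the interval remains exact, but its length need not be small compared with $\pi_0$.

**Remark 3.** The results have several limitations. We have not computed numerical values of $A$ or $n_0$. The perturbation has heavy tails. One may intersect the interval with $[0,1]$ without changing its coverage, but the intersection can be empty. Finally, we do not know whether the error in Theorem 2 can be removed entirely, or whether that theorem extends to $r\ge1$.

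## 4 Regular Variation

We write $\mathcal P\in\mathcal{RV}_\alpha(\ell)$ if $\#\{k:p_k\ge x\}\sim x^{-\alpha}\ell(1/x)$ as $x\downarrow0$, where $\ell$ is slowly varying at infinity. For $\alpha\in(0,1]$, Propositions 17 and 18 of [9] give
$$\Phi_j(n)\sim\frac{\alpha\Gamma(j-\alpha)}{j!}n^\alpha\ell(n),\qquad j\ge1, \tag{8}$$
except when $\alpha=j=1$. In that case $\Phi_1(n)\sim n\ell_1(n)$, where $\ell_1$ is slowly varying and $\ell/\ell_1\to0$. The interval obtained from (2) has endpoints
$$\check L_i=\frac{T_r}{1-z_i\sqrt{v_r}/(nT_r)}.$$

**Proposition 2.** *Let $\mathcal P\in\mathcal{RV}_\alpha(\ell)$ with $\alpha\in(0,1]$. In the Poisson scheme, for any $r\ge0$, the exact endpoints of Theorem 1 satisfy*
$$L_i=\hat L_i+O_p(1/n)=\check L_i+O_p(1/n),\qquad L_i/\pi_r\xrightarrow{p}1.$$
*If $\alpha<1$, then also*
$$\sqrt{n^\alpha\ell(n)}\;\frac{L_2-L_1}{\pi_r}\xrightarrow{p}(z_2-z_1)\sqrt{\frac{r!\,(2r+2-\alpha)}{\alpha\Gamma(r+1-\alpha)}}.$$

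*Proof.* By (15) below, for $M\ge2$,
$$P(\omega>M)\lesssim\frac{\Phi_{r+3}(n/2)}{M(1+\Phi_{r+2}(n))}.$$
Thus $\omega=O_p(1)$ by (8), and (3) gives $L_i=\hat L_i+O_p(1/n)$.

Since $\mathrm{Var}(N_j)\le\Phi_j(n)\to\infty$, we have $N_j/\Phi_j(n)\xrightarrow{p}1$. Hence $v_r=O_p(nT_r)$ and $nT_r\xrightarrow{p}\infty$. It follows that $n(\check L_i-\hat L_i)=O_p(v_r/(nT_r))=O_p(1)$. The error $n(T_r-\pi_r)$ has mean zero and variance $\mathrm E[v_r]$, so $T_r/\pi_r\xrightarrow{p}1$. The remaining statements follow from (8). □

The last constant is the one in the limit theorem of [12]. Thus exactness costs nothing in first-order relative length. Note that the construction uses neither $\alpha$ nor $\ell$.

## 5 Proofs

We begin with estimates for the functions in (5). For $v\ge0$ and $\tau\ge1$, let
$$s=\sqrt v+\tau,\qquad d=d(x)=\tau+|x-q|,\qquad\eta=\eta(x)=\int_0^s\frac{\mathrm dw}{(d+w)^2}=\frac{s}{d(d+s)}.$$
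Then
$$\tau/(2d^2)\le\eta\le\min\{1/d,\ s/d^2\}. \tag{9}$$
For a function $u$ of $x$, define
$$\|u\|=\sup_x\big(|u(x)|/\eta+d^2|u'(x)|\big).$$
We write $O^*(c)$ for a function with $\|u\|\lesssim c$.

**Lemma 2.** *We have $|q|\lesssim s$, $|\partial_vq|\lesssim1/s$, $|\partial_\tau q|\lesssim1$, $|q_i-z_i\sqrt v|\lesssim\tau$, and $q_2-q_1\gtrsim s$.*

*Proof.* In this proof we allow all $v,\tau\ge0$ with $s>0$. By scaling we may take $s=1$. These parameters form a compact set, so $|q|\lesssim1$ by tightness. The density $\psi_{v,\tau}(x)$ is positive, jointly continuous, and uniformly bounded. Hence $\psi_{v,\tau}(q)\gtrsim1$ and $q_2-q_1\gtrsim1$. The quantile solves
$$\frac12+\frac1\pi\int_0^\infty\frac{\sin\theta q}{\theta}e^{-v\theta^2/2}(1-\tau\theta)_+^3\,\mathrm d\theta=\gamma.$$
The left side has bounded derivatives in $v$ and $\tau$, since $v\ge1/4$ or $\tau\ge1/2$. Implicit differentiation now bounds $\partial_vq$ and $\partial_\tau q$. The fourth claim follows because $q_i(v,0)=z_i\sqrt v$. □

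We will repeatedly use three properties of the norm.

(a) If $\tau'\asymp\tau$ and $|v'-v|\lesssim\tau^2$, then $s'\asymp s$, and $|q'-q|\lesssim\tau$ by Lemma 2. Thus the two norms are equivalent. Likewise, translating $u$ by $O(\tau)$ changes $\|u\|$ by at most a constant factor.

(b) If $|b(x)|+s|b'(x)|\lesssim1$, then $\|bu\|\lesssim\|u\|$, by (9).

(c) Fix a Schwartz function $\varphi$ whose Fourier transform equals 1 on $[-1,1]$, and let $\varphi_\tau(x)=\varphi(x/\tau)/\tau$. If $u=u*\varphi_\tau$, then $\|u'\|\lesssim\|u\|/\tau$. Indeed, $u'=u*\varphi_\tau'$ and $u''=u'*\varphi_\tau'$, while a translation by $y$ changes $\eta$ and $d^{-2}$ by a factor of at most $(1+|y|/\tau)^2$.

For each $\rho$, the integrand in (5) has Fourier spectrum in $[-1/\tau,1/\tau]$. Hence (c) applies to $f(\cdot;v',\tau')$ whenever $\tau'\ge\tau$, and to its derivatives in $x$ and $v'$.

**Lemma 3.** *The function $f$ solves*
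$$vf'(x)-xf(x)=H(x)-\gamma. \tag{10}$$
*It satisfies $|f|\lesssim1/(d+s)$ and $|f^{(j)}|\le\tau^{-j-1}$ for $j\ge0$. Further,*
$$\|f'\|\lesssim s^{-1},\qquad\|f^{(j)}\|\lesssim s^{-2}(C/\tau)^{j-2}\quad(j\ge2), \tag{11}$$
$$\|\partial_vf\|\lesssim s^{-2},\qquad\|\tau\partial_\tau f\|\lesssim1,\qquad\|H'\|+\|\partial_vH\|\lesssim1. \tag{12}$$

*Proof.* Let $X_\rho=\rho x+\sqrt{(1-\rho^2)v}\,Z$, so that $f(x)=-\int_0^1\mathrm E[H'(X_\rho)]\,\mathrm d\rho$. Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm d\rho}\mathrm E[H(X_\rho)]=x\mathrm E[H'(X_\rho)]-\rho v\mathrm E[H''(X_\rho)].$$
Integrating over $\rho$ and using $\mathrm E[H(\sqrt vZ)]=\gamma$ gives (10). Fourier inversion gives $|f^{(j)}|\le\tau^{-j-1}$.

Write $\psi=\psi_{a,\tau}$ and $w=\sqrt a+\tau$. We claim that, for $j=1,2,3$,
$$\psi(y)\lesssim\frac{w}{(w+|y|)^2},\qquad|\psi^{(j)}(y)|\lesssim\frac{w^{2-j}}{(w+|y|)^3},\qquad|\tau\partial_\tau\psi'(y)|\lesssim\frac{w}{(w+|y|)^3}. \tag{13}$$
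By scaling take $w=1$, and let $\chi(\theta)=e^{-a\theta^2/2}(1-\tau|\theta|)_+^3$. This function is continuous, and its derivative has bounded variation. The functions $\theta^j\chi$ and $\theta\tau\partial_\tau\chi$ are continuously differentiable, and their second derivatives have bounded variation. These variations, and the $L^1$ norms of the functions, are uniformly bounded because $a\ge1/4$ or $\tau\ge1/2$. Integrating by parts two or three times in the inversion formula gives (13).

Now take $a=(1-\rho^2)v$. Then $(1-\rho)|q|\lesssim(1-\rho)s\le w$, and so
$$w+|q-\rho x|\gtrsim w+\rho|x-q|.$$
Define
$$I_0=\int_0^1\frac{w\,\mathrm d\rho}{(w+\rho|x-q|)^2},\qquad I_j=\int_0^1\frac{\rho\,w^{2-j}\,\mathrm d\rho}{(w+\rho|x-q|)^3}\quad(j=1,2,3).$$
By (13), $|f^{(j)}|\lesssim I_j$ for $j\le3$. We will show that
$$I_0\lesssim\frac1{d+s},\qquad I_1\lesssim\frac\eta s,\qquad I_2\lesssim\frac\eta{s^2},\qquad I_3\lesssim\frac1{s^2d^2}. \tag{14}$$

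For $\rho\le1/2$ we have $w\asymp s$. This range contributes at most $C/(d+s)$ to $I_0$, and at most $Cs^{1-j}/(d+s)^2$ to $I_j$ for $j\ge1$, which suffices.

For $\rho>1/2$ we have $w+\rho|x-q|\asymp w+d$. Since $w\ge s\sqrt{1-\rho^2}$, the contribution to $I_0$ is at most $C\min\{1/s,1/d\}$. Let $j\ge1$. If $v\le\tau^2$, then $w\asymp s\lesssim d$, and the contribution to $I_j$ is at most $Cs^{2-j}/d^3$, which suffices. If $v>\tau^2$, then $\rho\,\mathrm d\rho\lesssim s^{-2}w\,|\mathrm dw|$, and the contribution is at most
$$\frac C{s^2}\int_0^s\frac{w^{3-j}}{(w+d)^3}\,\mathrm dw.$$
For $j=1,2,3$ this integral is at most $s\eta$, $\eta$, and $d^{-2}$, respectively. This proves (14). Together with (9), it gives (11) for $f'$ and $f''$. The higher derivatives follow from (c).

Next let $\partial$ denote $s^2\partial_v$ or $\tau\partial_\tau$. By Lemma 2, $|\partial q|\lesssim s$. Since $\partial_a\psi=\psi''/2$, differentiating (5) gives
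$$|\partial f'|\lesssim I_1+sI_2+s^2I_3\lesssim d^{-2}.$$
Differentiating (10) gives
$$x\,\partial f=v\,\partial f'+(\partial v)f'-\partial H,\qquad\text{where }|\partial H|\lesssim\tau(s+d)/d^2.$$
When $d$ exceeds a large multiple of $s$ we have $|x|\asymp d$, and hence $|\partial f|\lesssim s/d^2\lesssim\eta$. In particular, $\partial f$ vanishes at $\pm\infty$. For the remaining $x$, integrate $\partial f'$ from $x$ to infinity in the direction away from $q$. This gives $|\partial f|\lesssim1/d\lesssim\eta$. Thus $\|\partial f\|\lesssim1$.

Finally, (13) with $a=0$ and (9) give $\|H'\|\lesssim1$, and $\partial_vH=-H'\partial_vq$. □

The heavy tail of $\kappa$ is what allows $H$ to absorb a perturbation and remain monotone.

**Lemma 4.** *There is an $\epsilon_0>0$, depending only on $\gamma_1$ and $\gamma_2$, with the following property. Suppose that $\|G_i-H_i\|\le\epsilon_0\tau$ for $i=1,2$, where the $i$th norm uses $q_i$ and the supremum is over a given interval. Then, on that interval, each $G_i$ is strictly decreasing, and*
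$$0<G_1<G_2<1,\qquad G_i\le2H_i,\qquad1-G_i\le2(1-H_i).$$

*Proof.* We have $-H_i'\asymp\tau/d_i^2$ and $\min\{H_i,1-H_i\}\asymp\tau/d_i\ge\tau\eta_i$. Since $q_2-q_1\gtrsim s$, for $i=1,2$ we also have
$$H_2(x)-H_1(x)=\int_{q_1}^{q_2}\kappa\Big(\frac{y-x}\tau\Big)\frac{\mathrm dy}\tau\gtrsim\int_0^{q_2-q_1}\frac{\tau\,\mathrm dw}{(d_i+w)^2}\gtrsim\tau\eta_i.$$
By assumption, $|G_i-H_i|\le\epsilon_0\tau\eta_i$ and $|G_i'-H_i'|\le\epsilon_0\tau/d_i^2$. The result follows for small $\epsilon_0$. □

*Proof of Theorem 1.* Fix $N$ and let $v=v_r$, $\tau=A\omega$, and $x=t-(r+1)N_{r+1}$. We first show that the function in (6) satisfies
$$G=H(x;v,\tau)+O^*(\omega)$$
for all large $A$, with an implied constant that does not depend on $A$.

Let $(v',\tau')$ be the parameters computed from $N-\delta_{r+1+j}$. If $j=0$ or $j=1$, then $0\le v-v'\lesssim1$ and
$$1\le\frac{\tau'}\tau\le\frac{1+v}{1+v'}\le1+\frac C{1+v}.$$
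Since $s^2\ge1+v$, it follows from (12) and (a) that
$$f(\cdot;v',\tau')-f(\cdot;v,\tau)=O^*\big(1/(1+v)\big).$$
By (c), the same holds for the derivative of this difference.

Removing $\delta_{r+1}$ also replaces $x$ by $x+r+1$. By Taylor's theorem and (11), the term $j=0$ of $\mathcal SF$ is therefore
$$(r+1)N_{r+1}f(x)+(r+1)^2N_{r+1}f'(x)+O^*(1).$$
The term $j=1$ is $(r+1)(r+2)N_{r+2}f'(x)+O^*(1)$. Together with $-tf(x)$, these add up to
$$vf'(x)-xf(x)+O^*(1)=H(x)-\gamma+O^*(1).$$

Now let $j\ge2$. Then $v'=v$ and $\tau/2\le\tau'\le\tau$. To see the latter, note that a count of at least 2 is at most halved, while a count of 1 contributes at most 1 to the maximum defining $\omega$. Also $N_{r+1+j}\le s^2\omega^{j-1}$ and $c_j\lesssim2^j$. By (11) and (a), the terms with $j\ge2$ have total norm at most
$$C\omega\sum_{j\ge2}(C\omega/\tau)^{j-2}=C\omega\sum_{j\ge2}(C/A)^{j-2}\lesssim\omega$$
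once $A$ is large. This proves the claim.

Since $\omega=\tau/A$, we can fix $A$ so that Lemma 4 applies on the whole line for every $N$. Then $G_i(\cdot,N)$ decreases continuously and strictly from 1 to 0, and $G_1<G_2$. Thus (7) defines $L_1<L_2$. Given the sample, $L_i$ has a continuous law and $P(\pi_r\le L_i\mid\text{sample})=G_i(n\pi_r,N)$. Lemma 1 applies because $|F_i^{(j)}|\le1$, and it gives
$$P(\pi_r\le L_i)=\gamma_i+\mathrm E[\mathcal SF_i(n\pi_r,N)]=\gamma_i.$$
The two-sided statement follows by subtraction. Finally, Lemma 4 gives
$$P\big(|nL_i-(r+1)N_{r+1}-q_i|>a\tau\mid N\big)\le2P(|\xi|>a)\lesssim1/a.$$
Since $|q_i-z_i\sqrt v|\lesssim\tau$, this proves (3). □

*Proof of Corollary 1.* If $B$ is a sum of independent indicators with mean $\mu$, then
$$\mathrm E\Big[\frac1{1+B}\Big]=\int_0^1\mathrm E[u^B]\,\mathrm du\le\int_0^1e^{-\mu(1-u)}\,\mathrm du\le\frac2{1+\mu}.$$
For $M\ge1$ we have
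$$1_{[\omega>M]}\le\sum_{j\ge1}M^{-j}\sum_k\frac{1_{[y_k=r+2+j]}}{1+N_{r+2}}.$$
In the $k$th summand we may compute $N_{r+2}$ without letter $k$, which lowers its mean by at most 1. Therefore
$$P(\omega>M)\lesssim\frac{\sum_{j\ge1}M^{-j}\Phi_{r+2+j}(n)}{1+\Phi_{r+2}(n)}\le\frac{\sum_k\lambda_k^{r+3}e^{-\lambda_k(1-1/M)}}{M(1+\Phi_{r+2}(n))}. \tag{15}$$
Let $M\ge\log n\ge2$. Letters with $\lambda_k\le4\log n$ contribute at most $C\Phi_{r+2}(n)\log n$ to the last numerator. The other letters contribute at most $C\sum_k\lambda_k/n=C$. Hence $P(\omega>M)\lesssim(\log n)/M$. Now take $M=\sqrt a\log n$ and apply (3). □

In the rest of the paper $r=0$, $n$ is large, and $\log n\le J\le n^{1/4}$. Set
$$\tau=J^2,\qquad R=J^{2/3},\qquad\Lambda=J^{5/4}.$$
We write $\mathrm E_m$ for expectation in the fixed scheme with $m$ observations. In place of $\pi_0$ we use the variable $\sigma=1/(1-\pi_0)$. For a real argument $\sigma$ and integers $0\le a\le3n/4$ and $0\le b\le n$, let
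$$x_a=\sigma(n-a)-n,\qquad v_{a,b}=\frac a{1-a/n}+\frac{2b}{(1-a/n)^2},\qquad W_a=(1-a/n)^{1-J},$$
and put $f_{a,b}=f(x_a;v_{a,b},\tau)$.

We define a function $g(\sigma,N)$ on samples of sizes $n-J,\dots,n$. For a sample of size $n-J$ with $(N_1,N_2)=(a,b)$, let $g=nW_af_{a,b}$ if $a\le3n/4$, and let $g=0$ otherwise. For a larger sample, delete observations uniformly at random until $n-J$ remain. Let $g$ be the expected value of $g$ at the reduced sample, counted as zero if some letter has been deleted entirely. Derivatives of $g$ are taken in $\sigma$. By Lemma 3,
$$|g^{(j)}|\le n4^J(n/\tau)^j. \tag{16}$$
The analogue of $\mathcal SF$ is
$$\Delta(\sigma,N)=\sum_{j=1}^J\frac{jN_j}{(n)_j}\sigma^{j-1}g^{(j-1)}(\sigma,N-\delta_j)-(\sigma-1)g(\sigma,N). \tag{17}$$

**Lemma 5.** *For every $\mathcal P$, with $\sigma=1/(1-\pi_0)$, we have $\mathrm E_n[\Delta^2]\le C^J$ and $|\mathrm E_n[\Delta]|\le(C/\tau)^J$.*

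*Proof.* Given a sample, the next $i$ observations bring no new letter with probability $\sigma^{-i}$. Let $\phi\ge0$ and $\sigma'$ be functions of the set of observed letters. By exchangeability, for $0\le j\le J$,
$$\mathrm E_{n-j}[\phi\,g(\sigma',N)]=\mathrm E_{n-J}[\phi\,\sigma^{j-J}g(\sigma',N)], \tag{18}$$
provided that the right side converges absolutely. The same holds for the derivatives of $g$.

Let $D=[N_1\le4n/5]$, and let $n-J\le m\le n$. In a sample of size $m$, mark one observation of each letter. On $D$, at least $(m-N_1)/2\ge n/11$ observations are unmarked. So, for $i\le2J$, deleting $i$ observations at random loses no letter with probability at least $12^{-i}$. By exchangeability again,
$$\mathrm E_m[\phi\,\sigma^i1_D]\le12^i\,\mathrm E_{m-i}[\phi]. \tag{19}$$
The function $\Delta$ vanishes off $D$. By (16) and the bound $n\le e^J$, we have $|\Delta|\le C^J\sigma^J$. Thus (19) gives the first claim. It also justifies the rearrangements below.

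We have $\sigma-1=\sigma\sum_kp_k1_{[y_k=0]}$. Hence, by (18),
$$\mathrm E_n[(\sigma-1)g(\sigma,N)]=\sum_kp_k\mathrm E_{n-J}\big[1_{[y_k=0]}\sigma^{1-J}g(\sigma,N)\big].$$
For an unseen letter $k$, let $\sigma_k=1/(1-\pi_0+p_k)$, so that $\sigma-\sigma_k=p_k\sigma\sigma_k$. Choosing the positions of a letter that appears $j$ times shows that the $j$th term of the sum in (17) has mean
$$\sum_k\frac{p_k^j}{(j-1)!}\mathrm E_{n-j}\big[1_{[y_k=0]}\sigma_k^{j-1}g^{(j-1)}(\sigma_k,N)\big].$$
By (18), this equals
$$\sum_kp_k\mathrm E_{n-J}\Big[1_{[y_k=0]}\sigma^{1-J}\frac{(\sigma-\sigma_k)^{j-1}}{(j-1)!}g^{(j-1)}(\sigma_k,N)\Big].$$
Summing over $j$ produces the Taylor polynomial of $g$ about $\sigma_k$. We bound the remainder using (16), (19), and $\sigma_k\le\sigma$:
$$|\mathrm E_n[\Delta]|\le\frac{n4^J(n/\tau)^J}{J!}\sum_kp_k^{J+1}\mathrm E_{n-J}\big[1_{[y_k=0]}\sigma^{J+1}1_D\big]\le\frac{(Cn/\tau)^J}{J!}\sum_kp_k^{J+1}e^{-np_k/2}.$$
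The second claim follows from $p^Je^{-np/2}\le J!\,(2/n)^J$. □

When $N_1\le2n/3$, write $x=x_{N_1}$ and $v=v_{N_1,N_2}$, and let $s$, $f$, and $H$ refer to $(v,\tau)$. We call $N$ *regular* if
$$N_1\le2n/3\qquad\text{and}\qquad N_j\le s^2\Lambda^{j-2}\ \text{ for }3\le j\le J.$$

**Lemma 6.** *If $N$ is regular and comes from a sample of size $n$, then, as a function of $x\in[-Rs,Rs]$,*
$$\gamma+\Delta=H(x)+O^*(JR).$$

*Proof.* All norms are taken over $[-Rs,Rs]$. Let $M=n-N_1\ge n/3$. Since $s\lesssim\sqrt n$, we have $Rs=o(n)$. Thus $\sigma=(n+x)/M$ is bounded, and (b) applies to $\sigma$ and to $x/(Rs)$. Since $d\lesssim Rs$, Lemma 3 gives
$$f=O^*(R),\qquad H-\gamma=O^*(R^2s). \tag{20}$$

Every pair $(a,b)$ that occurs below is within $O(J)$ of $(N_1,N_2)$. Thus $x_a-x=\sigma(N_1-a)=O(J)$ and $v_{a,b}-v=O(J)$. Write $f'_{a,b}$ and $H_{a,b}$ for $f'$ and $H$ evaluated at $(x_a;v_{a,b},\tau)$. By (11), (12), and (a)–(c),
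$$f'_{a,b}=f'(x)+O^*(J/s^2),\qquad H_{a,b}=H(x)+O^*(J). \tag{21}$$
In the same way, for $i,i'\in\{-1,0,1\}$,
$$f_{a+i,b+i'}=f_{a,b}-i\sigma f'_{a,b}+O^*(s^{-2}). \tag{22}$$

We first combine the term $j=1$ of (17) with the last term. Delete $J-1$ observations at random from the $M$ observations that are not singletons. Let $S$ be the event that no letter is lost. Each deletion creates at most one singleton, so $P(S)=1-O(J^2/n)$. Let $a$, $b$, and $c$ be the numbers of letters that then appear once, twice, and three times. Put $\beta=(M)_{J-1}/(n-1)_{J-1}$. With $\mathrm E$ denoting the average over these deletions, the definition of $g$ gives
$$\frac{N_1}ng(\sigma,N-\delta_1)=\beta\,\mathrm E[1_SN_1W_{a-1}f_{a-1,b}].$$
Considering one further deletion gives
$$g(\sigma,N)=\beta\,\mathrm E\Big[1_S\big\{2bW_{a+1}f_{a+1,b-1}+3cW_af_{a,b+1}+(n-J+1-a-2b-3c)W_af_{a,b}\big\}\Big].$$
Here $W_{a\pm1}/W_a=1+O(J/n)$, $N_1=a+O(J)$, $a+b\lesssim s^2$, and $c\lesssim\Lambda s^2$. Note that $(\sigma-1)(n-a)-a=x_a$. By (20) and (22), the two terms contribute $\mathrm E[1_S\beta W_aB]$ to $\Delta$, where
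$$B=-x_af_{a,b}+\{\sigma a+2\sigma(\sigma-1)b\}f'_{a,b}+O^*(JR).$$
Since $\sigma-n/(n-a)=x_a/(n-a)$, property (b) and (11) give
$$(\sigma a+2\sigma^2b-v_{a,b})f'_{a,b}=O^*(R).$$
Therefore, by (10) and (21),
$$B=H_{a,b}-\gamma-2\sigma bf'_{a,b}+O^*(JR)=H(x)-\gamma-2\sigma N_2f'(x)+O^*(JR).$$
Both $\beta W_a$ and $P(S)$ equal $1+O(J^2/n)$, and neither depends on $x$. Replacing them by 1 costs $O^*(J^2R^2s/n)$, which is $O^*(JR)$ because $J\le n^{1/4}$. Thus the two terms contribute
$$H(x)-\gamma-2\sigma N_2f'(x)+O^*(JR). \tag{23}$$

In the term $j=2$, the $J-2$ deletions lose no letter with probability $(M/n)^{J-2}(1+O(J^2/n))$. Further, $\partial_\sigma f_{a,b}=(n-a)f'_{a,b}$ and
$$(M/n)^{J-2}W_a(n-a)=n\big(1+O(J^2/n)\big).$$
By (21), this term is $2\sigma N_2f'(x)+O^*(JR)$. It cancels the corresponding term in (23).

For $j\ge3$, the deletions avoid the singletons with probability at most $(M/n)^{J-j}$, and $W_a\lesssim(n/M)^{J-1}$. By (11), the $j$th term has norm at most
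$$C^jN_js^{-2}\tau^{3-j}\lesssim\Lambda(C\Lambda/\tau)^{j-3}.$$
These terms add up to $O^*(\Lambda)$, and $\Lambda\le JR$. □

**Lemma 7.** *Assume that $\Phi_1(n)\le n/2$. Let $\Omega$ be the event that $N$ is regular and that $|x|<Rs$ at $\sigma=1/(1-\pi_0)$. In the fixed scheme, $P(\Omega^c)\lesssim n^{3/2}e^{-\Lambda}$.*

*Proof.* The fixed scheme is the Poisson scheme conditioned on an event of probability at least $1/(e\sqrt n)$. So it suffices to prove the bound $Cne^{-\Lambda}$ in the Poisson scheme. Write $\Phi_j=\Phi_j(n)$.

Outside an event of probability at most $2ne^{-\Lambda}$, every letter with $\lambda_k>\Lambda$ appears at least twice. For the other letters, the variables $\lambda_k1_{[y_k=0]}-1_{[y_k=1]}$ are independent, centered, and bounded by $\Lambda$. Their total variance is at most $\Phi_1+2\Phi_2$. We apply Bernstein's inequality to their sum and to each $N_j$. With probability at least $1-Cne^{-\Lambda}$,
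$$|n\pi_0-N_1|\lesssim\sqrt{\Lambda(\Phi_1+2\Phi_2)}+\Lambda^2,\qquad\tfrac12\Phi_j-C\Lambda\le N_j\le\tfrac54\Phi_j+C\Lambda\quad(1\le j\le J).$$
On this event $N_1\le2n/3$ and $\Phi_1+2\Phi_2\lesssim s^2$. Since $\sqrt\Lambda=o(R)$ and $\Lambda^2=o(R\tau)$, we get $|n\pi_0-N_1|=o(Rs)$. Thus $\sigma\le4$ and $|x|=\sigma|n\pi_0-N_1|<Rs$.

Now let $3\le j\le J$. Letters with $\lambda_k\le4J$ contribute at most $(4J)^{j-2}\Phi_2$ to $\Phi_j$. There are at most $n$ other letters, and each contributes at most $2^je^{-\lambda_k/2}\le e^{-J}\le1/n$. Hence $N_j\lesssim(4J)^{j-2}s^2$. Since $J=o(\Lambda)$, it follows that $N$ is regular when $n$ is large. □

*Proof of Theorem 2.* If $N$ is not regular, let $L_i=\tilde L_i$. If $N$ is regular, regard $G_i=\gamma_i+\Delta_i$ as a function of $x\in[-Rs,Rs]$. Since $JR=o(\tau)$, Lemma 6 shows that Lemma 4 applies on this interval. Let $X_i$ be the point of the interval at which $G_i$ is closest to $U$, and set
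$$L_i=1-\frac{n-N_1}{n+X_i}.$$
Then $L_1\le L_2$.

Note that $\pi_0=1-(n-N_1)/(n+x)$ at the true value of $x$. Hence, given a sample in $\Omega$, the event $[\pi_0\le L_i]$ has probability $\gamma_i+\Delta_i$, and the event $[\pi_0=L_i]$ has probability zero. By the Cauchy–Schwarz inequality and Lemmas 5 and 7,
$$|P(\pi_0\le L_i)-\gamma_i|\le|\mathrm E_n[\Delta_i]|+P(\Omega^c)+\big(\mathrm E_n[\Delta_i^2]P(\Omega^c)\big)^{1/2}\le(C/J^2)^J+C^Je^{-J^{5/4}/2}.$$
For large $n$ the right side is at most $e^{-J}/3$, and so is $P(\pi_0=L_1)\le P(\Omega^c)$. This gives both coverage statements.

It remains to prove (4) for regular $N$. For large $n$ we have $|q_i|<Rs$, so Lemmas 2 and 4 give
$$P\big(|X_i-z_i\sqrt v|>a\tau\mid N\big)\lesssim1/a.$$
Since $X_i^2/n\lesssim R^2\le\tau$,
$$nL_i=N_1+(1-N_1/n)X_i+O(\tau).$$
Finally, $(1-N_1/n)^2v=N_1(1-N_1/n)+2N_2$, and (4) follows. □

## References

[1] A. D. Barbour (1990). Stein's method for diffusion approximations. *Probability Theory and Related Fields*, 84:297–322.

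[2] A. Ben-Hamou, S. Boucheron, and M. I. Ohannessian (2017). Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23(1):249–287.

[3] J. Chang and M. Grabchak (2023). Necessary and sufficient conditions for the asymptotic normality of higher order Turing estimators. *Bernoulli*, 29(4).

[4] J. Chang, M. Grabchak, and J. Zhang (2026). Confidence intervals using Turing's estimator: Simulations and applications. *Journal of Applied Statistics*. arXiv:2503.14313.

[5] L. H. Y. Chen (1975). Poisson approximation for dependent trials. *Annals of Probability*, 3(3):534–545.

[6] W. W. Esty (1983). A normal limit law for a nonparametric estimator of the coverage of a random sample. *Annals of Statistics*, 11(3):905–912.

[7] S. Favaro and Z. Naulet (2024). Optimal estimation of high-order missing masses, and the rare-type match problem. Preprint.

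[8] C. J. Geyer and G. D. Meeden (2005). Fuzzy and randomized confidence intervals and P-values. *Statistical Science*, 20(4):358–366.

[9] A. Gnedin, B. Hansen, and J. Pitman (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4:146–171.

[10] I. J. Good (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, 40(3/4):237–264.

[11] I. J. Good and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43(1–2):45–63.

[12] M. Grabchak and Z. Zhang (2017). Asymptotic properties of Turing's formula in relative error. *Machine Learning*, 106(11):1771–1785.

[13] M. E. Lladser, R. Gouet, and J. Reeder (2011). Extrapolation of urn models via Poissonization: Accurate measurements of the microbial unknown. *PLoS ONE*, 6(6):e21105.

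[14] D. A. McAllester and R. E. Schapire (2000). On the convergence rate of Good-Turing estimators. In *Proceedings of the Thirteenth Annual Conference on Computational Learning Theory*, pp. 1–6.

[15] E. Mossel and M. I. Ohannessian (2015). On the impossibility of learning the missing mass. arXiv:1503.03613.

[16] C. Stein (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics, Hayward.

[17] W. L. Stevens (1950). Fiducial limits of the parameter of a discontinuous distribution. *Biometrika*, 37:117–129.

[18] R. A. Wijsman (1958). Incomplete sufficient statistics and similar tests. *Annals of Mathematical Statistics*, 29(4):1028–1045.

[19] C. H. Zhang and Z. Zhang (2009). Asymptotic normality of a nonparametric estimator of sample coverage. *Annals of Statistics*, 37(5A):2582–2595.
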